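# Boosting Permissible Surrogates on VC Classes: The Optimal Dependence on the Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock and Nielsen (2009) showed that their algorithm ULS minimizes permissible surrogates over linear separators. When the generator is strongly convex and each round supplies a feature of edge $\gamma$, it reaches a fixed accuracy in $O(\gamma^{-2})$ rounds. We show that, for binary features of VC dimension at most $d$, the right exponent is $2d/(d+1)$. For strongly convex generators, totally corrective ULS attains it. Without weak learning, and with greedily chosen features, the same algorithm approaches the surrogate risk of any separator of bounded $\ell_1$ norm at rate $O(J^{-1-1/d})$ after $J$ rounds. A second algorithm, with closed-form updates, reaches empirical risk $\varepsilon$ with $O(\gamma^{-2d/(d+1)}\log(1/\varepsilon))$ calls to a weak learner of edge $\gamma$. It attains the same exponent for every permissible surrogate. At any fixed accuracy $\varepsilon\le1/4$, we prove that the dependence on $\gamma$ is optimal among all algorithms that output a linear separator, up to factors independent of $d$. Classical ULS can need $\Omega(\gamma^{-2})$ rounds even when $d=1$.

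**Index Terms**—Boosting, permissible surrogates, linear separators, totally corrective updates, VC dimension.

## 1 INTRODUCTION

Boosting builds a classifier from features that are only slightly correlated with the classes. The number of features it requests determines both how often the weak learner is trained and how large the classifier is. Nock and Nielsen [1] studied this process for the *permissible* surrogates, which include the logistic and Matsushita losses. Their algorithm ULS has a classical mode, which fits one coefficient per round, and a totally corrective mode, which refits all the features chosen so far. Theorem 1 of [1] states that ULS converges. Theorem 2 of [1] gives a rate: for features in $[-1,1]$, if the edges stay above $\gamma$ and the mean weight stays above $\varepsilon$, then the number of rounds is

$$O\left(\frac{1}{a\gamma^2\varepsilon^2}\right),\tag{1}$$

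where $a$ is the least curvature of the normalized generator.

The factor $\gamma^{-2}$ also appears in the extension of (1) to asymmetric proper losses [2], in the bound for AdaBoost [3], and in the bounds for totally corrective boosting [4]. It is necessary when the features are arbitrary [5]. In practice, however, features come from small classes, such as the stumps and monomials used in the experiments of [1]. Alon et al. [6] studied boosting for such classes. They showed that $\tilde O(1/\gamma)$ calls suffice if the features may be aggregated by a complex, nonlinear rule. For weighted votes of halfspaces in $\mathbb R^d$, they proved a lower bound of order $\gamma^{-2d/(d+1)}$, up to logarithmic factors and constants depending on $d$. To our knowledge, the best upper bound for boosters that output a weighted vote has remained of order $\gamma^{-2}$.

In this paper, we close this gap. For binary features of VC dimension at most $d$, we prove the following, with all bounds independent of the sample size.

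- If $a>0$, the bound (1) can be raised to the power $d/(d+1)$ for totally corrective ULS (Theorem 1).
- If $a>0$ and features are chosen greedily, $J$ totally corrective rounds come within $O(B^2/(aJ^{1+1/d}))$ of the surrogate risk of any separator of $\ell_1$ norm $B$, without weak learning (Theorem 2). The general bound for smooth losses is $O(B^2/(aJ))$ [7]. The rates of [8] are of another kind, as their constants depend on the sample.
- Given a weak learner of edge $\gamma$, a new algorithm reaches empirical risk $\varepsilon$ with $O(\gamma^{-2d/(d+1)}\log(1/\varepsilon))$ calls. Rescaling its output handles every permissible surrogate, including those with $a=0$, for which (1) is void (Theorem 3).
- At fixed accuracy $\varepsilon\le1/4$, the dependence on $\gamma$ is optimal for linear separators, with no logarithmic gap. The rate in Theorem 2 is optimal as well (Theorem 4). Classical ULS does not enjoy the improvement in $\gamma$ (Theorem 5).

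Several ideas come from earlier work. Theorems 1 and 2 adapt the analysis of the orthogonal greedy algorithm by Siegel and Xu [9], in which a new feature close to the span of the old ones yields a large gain. That analysis and its sequels [10], [11] concern approximation in norm, where the existence of correspondingly sparse approximants goes back to Makovoz [12]. The algorithm of Theorem 3 combines second-order multiplicative weights [13], the reweighting used for spanning trees of low crossing number [14], and the caching of oracle answers [15]. Theorem 4 follows the counting strategy of [6], applied to finite geometries of a kind familiar in discrepancy theory [16].

Notation is fixed in Section 2 and the tools are developed in Section 3. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 states what remains open.

## 2 DEFINITIONS

The sample consists of $m$ examples $(o_i,y_i)$, with $y_i\in\{-1,+1\}$. Functions of the observations are identified with vectors in $\mathbb R^m$, and operations on vectors are componentwise. We write

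$$\langle u,v\rangle=\frac1m\sum_i u_iv_i,\qquad \|u\|^2=\langle u,u\rangle .$$

Features belong to a set $\mathcal H$ of functions with values in $[-1,1]$. They are *binary* if their values are $\pm1$. A *linear separator* (LS) is a finite sum $H=\sum_t\alpha_th_t$ with $h_t\in\mathcal H$. Its *size* is the number of features used, and its *norm* is $\sum_t|\alpha_t|$. It predicts $+1$ where $H\ge0$ and $-1$ elsewhere. Its empirical risk $\mathrm{err}(H)$ is the proportion of mistakes. The *edge* of $h$ on nonzero weights $w\ge0$ is $|\langle w,yh\rangle|/\langle w,1\rangle$. Throughout, $0<\gamma\le1$.

A generator $\phi$ is *permissible* [1] if it is continuous and strictly convex on $[0,1]$, differentiable on $(0,1)$, and symmetric about $1/2$. We normalize it by $\phi(0)=0$ and $\phi(1/2)=-1$, which only rescales the coefficients of an LS. With $G=-\phi$, the loss and the surrogate risk are

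$$F(z)=\max_{q\in[0,1]}\{G(q)-qz\},\qquad R(H)=\frac1m\sum_iF(y_iH(o_i)).\tag{2}$$

Let $\omega(z)$ be the unique maximizer in (2). Then $F$ is convex, $F'=-\omega$, and $\omega(0)=1/2$. So $F$ is nonincreasing and 1-Lipschitz, with $F(0)=1$ and $\mathrm{err}(H)\le R(H)$. It also follows from (2) that $F\ge0$, that $F(z)\to0$ as $z\to+\infty$, and that $F(-z)=F(z)+z$.

We say that $\phi$ *has curvature* $a>0$ if it is twice differentiable on $(0,1)$ with $\phi''\ge a$. The Gini, entropy and Matsushita generators have curvatures $8$, $4/\ln2$ and $4$.

ULS starts from $H=0$ and gives the examples the weights $\omega(yH)$. In the classical mode, a round minimizes $R$ along one feature. In the totally corrective mode, there are nested finite sets of features

$$\emptyset=\mathcal T_0\subseteq\mathcal T_1\subseteq\mathcal T_2\subseteq\cdots,$$

and round $j$ minimizes $R$ over the span of $\mathcal T_j$. Usually one feature is added per round.

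## 3 PERMISSIBLE SURROGATES AND SIMPLE FEATURES

### 3.1 Totally Corrective Weights

The infimum of $R$ over a span need not be attained, so we define the weights through the dual problem, as is standard [17], [8]. Let $\Phi(w)=\langle G(w),1\rangle$. The weights at the start of round $j$ are

$$w_j=\arg\max\{\Phi(w): w\in[0,1]^m,\ \langle w,yh\rangle=0\ \ \forall h\in\mathcal T_{j-1}\}.\tag{3}$$

The feasible set is compact, convex and contains $0$, so $w_j$ exists and is unique. Put $E_j=\Phi(w_j)$ and $W_j=\langle w_j,1\rangle$. Then $1=E_1\ge E_2\ge\cdots\ge0$.

**Lemma 1.** *Let $\phi$ be permissible, and let $H$ range over the span of $\mathcal T_{j-1}$.*

1. *We have $\inf_H R(H)=E_j$, and $\omega(yH)\to w_j$ as $R(H)\to E_j$.*
2. *If $W_j<\varepsilon\le1/2$, every $H$ with $R(H)$ close enough to $E_j$ satisfies $\mathrm{err}(H)<2\varepsilon$ and $R(H)<G(\varepsilon)$.*
3. *If $\phi$ has curvature $a$, then $E_j-E_{j+1}\ge\frac a4\|w_j-w_{j+1}\|^2$.*

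**Proof.** Let $\mathcal L(w,H)=\Phi(w)-\langle w,yH\rangle$, so that $R(H)=\max_{w\in[0,1]^m}\mathcal L(w,H)$. The minimax theorem gives $\inf_HR(H)=E_j$. Consider the Jensen gap

$$\Gamma(u,v)=\Phi\left(\frac{u+v}2\right)-\frac{\Phi(u)+\Phi(v)}2 .$$

It is continuous on a compact set and vanishes only when $u=v$. The vector $v=\omega(yH)$ maximizes $\mathcal L(\cdot,H)$, and $\mathcal L(w_j,H)=E_j$. Hence $\Gamma(v,w_j)\le(R(H)-E_j)/2$, which proves item 1.

A misclassified example has $\omega(y_iH(o_i))\ge1/2$, so $\mathrm{err}(H)\le2\langle\omega(yH),1\rangle$. Jensen's inequality gives $E_j\le G(W_j)$. Item 2 follows from these facts and item 1.

Finally, the midpoint of $w_j$ and $w_{j+1}$ is feasible in (3), so $\Gamma(w_j,w_{j+1})\le(E_j-E_{j+1})/2$. Curvature $a$ gives $\Gamma(u,v)\ge a\|u-v\|^2/8$, and item 3 follows. ∎

In particular, (3) gives exactly the weights of [1] whenever a minimizer exists.

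### 3.2 Simple Sets of Features

Let $A\ge4$ and $d\ge1$. We call $\mathcal H$ *$(A,d)$-simple* if the following holds for every probability vector $\nu$ on the sample and every $\delta\in(0,A]$: any subset of $\mathcal H$ whose distinct members satisfy

$$\sum_i\nu_i\big(h(o_i)-h'(o_i)\big)^2>\delta$$

has at most $(A/\delta)^d$ members. Only $\delta<4$ needs checking, since otherwise such a subset has at most one member.

**Lemma 2.** *Binary features of VC dimension at most $d$ form a $(120,d)$-simple set. The binary features given by conjunctions of at most $l$ threshold tests on $n$ real variables form a $(16nl,l)$-simple set.*

**Proof.** For binary features, the squared distance is four times the probability of disagreement. Haussler's packing theorem [18] states that, in a class of VC dimension at most $d$, a subset with pairwise disagreement probabilities above $\eta\in(0,1]$ has at most $e(d+1)(2e/\eta)^d$ members. Take $\eta=\delta/4$, and use $e(d+1)\le(2e)^d$ and $16e^2<120$.

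The tests $x_k\ge\theta$ and $x_k<\theta$ form $2n$ chains of nested sets. Divide each chain into at most $\lceil4l/\delta\rceil\le8l/\delta$ groups, within which the $\nu$-measures differ by at most $\delta/(4l)$. Write each conjunction with exactly $l$ tests, repeating one if needed. Two conjunctions whose tests lie in the same respective groups disagree with probability at most $\delta/4$. There are at most $(16nl/\delta)^l$ sequences of groups. ∎

## 4 MINIMIZATION ALGORITHMS FOR SIMPLE FEATURES

### 4.1 Totally Corrective ULS

#### 4.1.1 Progress over Several Rounds

Let $h_j\in\mathcal T_j$ maximize $|\langle w_j,yh\rangle|$, and let $g_j$ be this maximum. One round decreases the surrogate by at least a multiple of $g_j^2$, which leads to (1). For simple features, the total decrease grows faster than linearly with the number of rounds.

**Lemma 3.** *Let $\phi$ have curvature $a$, and let $\mathcal H$ be $(A,d)$-simple. If $I$ is a set of $n\ge1$ rounds with $g_j\ge g\ge 0$ for all $j\in I$, then*

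$$\sum_{j\in I}(E_j-E_{j+1})\ge\frac{a\,g^2\,n^{1+1/d}}{16A}.\tag{4}$$

**Proof.** Put $\delta=A(2/n)^{1/d}$. Suppose first that $n\ge2$. Call $j\in I$ *far* if $\|h_j-h_k\|^2>\delta$ for all $k\in I$ with $k<j$. The features of the far rounds are pairwise separated, so there are at most $(A/\delta)^d=n/2$ such rounds. For every other $j\in I$, there is an earlier $k$ such that $f_j=h_j-h_k$ satisfies $\|f_j\|^2\le\delta$. If $n=1$, take $f_j=h_j$, which satisfies the same inequality.

By (3), $w_j$ is orthogonal to $yh_k$ for $k<j$, and $w_{j+1}$ is orthogonal to $yh_k$ for $k\le j$. So, for at least $n/2$ rounds in $I$,

$$g\le|\langle w_j,yh_j\rangle|=|\langle w_j-w_{j+1},yf_j\rangle|\le\sqrt\delta\,\|w_j-w_{j+1}\|.$$

By Lemma 1, each of these rounds has $E_j-E_{j+1}\ge ag^2/(4\delta)$. Their total is at least $ag^2(n/2)^{1+1/d}/(4A)$, and $2^{1+1/d}\le4$. ∎

#### 4.1.2 Boosting Rate

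**Theorem 1.** *Let $\phi$ be permissible with curvature $a>0$, let $\mathcal H$ be $(A,d)$-simple, and let $0<\varepsilon\le1/2$. In any run of totally corrective ULS, the number of rounds in which $W_j\ge\varepsilon$ and some feature of $\mathcal T_j$ has edge at least $\gamma$ on $w_j$ is at most*

$$\left(\frac{16A}{a\gamma^2\varepsilon^2}\right)^{d/(d+1)}.\tag{5}$$

*If every round supplies such a feature, then within this many rounds every sufficiently accurate solution $H$ of the corrective step satisfies $\mathrm{err}(H)<2\varepsilon$ and $R(H)<G(\varepsilon)$.*

**Proof.** Apply Lemma 3 with $g=\gamma\varepsilon$. The left-hand side of (4) is at most $E_1=1$, which gives (5). The last statement follows from Lemma 1. ∎

The weak learning assumption of [1] bounds the average edge over $\mathcal T_j$ from below, so at level $\gamma$ it implies the one used here. The algorithm needs to know none of $A$, $d$ and $\gamma$.

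Exact optimization is not essential. Suppose the weak learner receives weights $\tilde w$ with $\langle|\tilde w-w_j|,1\rangle\le\gamma W_j/4$. A feature of edge $\gamma$ on $\tilde w$ then has edge at least $\gamma/2$ on $w_j$, and Theorem 1 applies with $\gamma/2$.

#### 4.1.3 Convergence without Weak Learning

**Theorem 2.** *Let $\phi$ be permissible with curvature $a>0$, and let $\mathcal H$ be $(A,d)$-simple. Suppose that $g_j\ge\tau\sup_{h\in\mathcal H}|\langle w_j,yh\rangle|$ in every round, for some $\tau\in(0,1]$. Then, for every LS $H^*$ of norm at most $B$, where $B>0$, and every $J\ge1$, totally corrective ULS satisfies*

$$E_{J+1}\le R(H^*)+\frac{400\,AB^2}{a\tau^2J^{1+1/d}}.\tag{6}$$

**Proof.** Put $\Delta_j=E_j-R(H^*)$. From $R(H^*)\ge\Phi(w_j)-\langle w_j,yH^*\rangle$, we get $g_j\ge\tau\Delta_j/B$. We may assume that $\Delta=\Delta_{J+1}>0$. For $k\ge0$, let

$$I_k=\{j\le J:2^k\Delta\le\Delta_j<2^{k+1}\Delta\}.$$

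The rounds of $I_k$ are consecutive, and their total decrease is at most $2^{k+1}\Delta$. Lemma 3 with $g=\tau2^k\Delta/B$ gives

$$|I_k|\le\left(\frac{32AB^2}{a\tau^22^k\Delta}\right)^{d/(d+1)}.$$

Since $d/(d+1)\ge1/2$ and $\sum_{k\ge0}2^{-k/2}<3.5$, summing over $k$ yields

$$J\le3.5\left(\frac{32AB^2}{a\tau^2\Delta}\right)^{d/(d+1)}.$$

Solve for $\Delta$ and use $32\cdot3.5^2<400$. ∎

### 4.2 Paired Updates

Theorem 1 needs curvature, depends polynomially on $1/\varepsilon$, and requires a convex program in each round. We now remove all three limitations.

#### 4.2.1 The Algorithm

The gain in Lemma 3 comes from a difference $h-h'$ that has a sizable correlation with the classes and a small variance. The algorithm below steps along such differences directly.

The difficulty is that the boosting weights keep changing, whereas a packing bound applies to one fixed distribution. We therefore measure variance with a second weight vector $\mu$, whose components never decrease. While its total mass grows by at most a factor of two, all its values are dominated by the last one, to which the packing bound can be applied.

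> **Algorithm PLS$(\gamma,\varepsilon)$** (paired linear separator)
>
> Start with $H=0$, $V=0\in\mathbb R^m$, and a cache $\mathcal C$ containing only the zero function. At all times, put
> $$w=e^{-yH-V},\qquad \mu=e^{V},\qquad W=\langle w,1\rangle,\qquad U=\langle\mu,1\rangle .$$
> While $WU>\varepsilon^2$, perform one of the following steps, choosing the sign so that $\langle w,ys\rangle\ge0$.
>
> 1. **Reuse.** If some $h\in\mathcal C$ has edge at least $\gamma/2$ on $w$, put $s=\pm(\gamma/4)h$ and update $H\leftarrow H+s$.
> 2. **Call.** Otherwise, ask the weak learner for $h\in\mathcal H$ with edge at least $\gamma$ on $w$. Let $h'\in\mathcal C$ minimize $\langle\mu,(h-h')^2\rangle$, and put
> $$\delta=\max\left\{\frac\gamma2,\ \frac{\langle\mu,(h-h')^2\rangle}U\right\},\qquad s=\pm\frac{\gamma}{8\delta}(h-h').$$
> Update $H\leftarrow H+s$, $V\leftarrow V+s^2$ and $\mathcal C\leftarrow\mathcal C\cup\{h\}$.
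>
> Output $\hat H=H/2$.

Define the *gain* of a step to be $\rho=\gamma^2/16$ for a reuse, and $\rho=\gamma^2/(32\delta)$ for a call. In both cases, $\rho\le1/16$.

**Lemma 4.** *A step of gain $\rho$ multiplies $WU$ by at most $e^{-\rho}$, and increases the norm of $H$ by at most $8\rho/\gamma$. A call multiplies $U$ by at most $e^\rho$, and a reuse leaves $U$ unchanged.*

**Proof.** In a reuse, $V$ does not change. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the factor applied to $W$ is at most $1-\gamma^2/8+\gamma^2/16=1-\rho$. The norm increases by at most $\gamma/4=4\rho/\gamma$.

In a call, $|s|\le\gamma/(4\delta)\le1/2$. The edge of $h$ is at least $\gamma$ and that of $h'$ is below $\gamma/2$. Hence

$$\langle w,ys\rangle\ge\frac\gamma{8\delta}\cdot\frac{\gamma W}2=2\rho W,\qquad\langle\mu,s^2\rangle\le\frac{\gamma^2}{64\delta^2}\,\delta U=\frac{\rho U}2 .$$

For $|x|\le1/2$, we have $e^{-x-x^2}\le1-x$ and $e^{x^2}\le1+2x^2$. So $W$ is multiplied by at most $1-2\rho$, and $U$ by at most $1+\rho$. The norm increases by at most $\gamma/(4\delta)=8\rho/\gamma$. ∎

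#### 4.2.2 Boosting Rate for Any Permissible Surrogate

**Theorem 3.** *Let $\mathcal H$ be $(A,d)$-simple, and suppose that the weak learner answers every call with a feature of edge at least $\gamma$. Let $0<\varepsilon<1$, and put*

$$L=\ln\frac1\varepsilon,\qquad K=\left(\frac{2A}{\gamma^2}\right)^{d/(d+1)}.$$

1. *PLS$(\gamma,\varepsilon)$ stops after at most $18K\lceil4L\rceil$ calls and $\lceil32L/\gamma^2\rceil$ reuses. Its output has norm at most $(8L+1)/\gamma$ and satisfies*
$$\mathrm{err}(\hat H)\le\langle e^{-y\hat H},1\rangle\le\varepsilon.\tag{7}$$
2. *Let $\phi$ be any permissible generator, and choose $z_\varepsilon\ge1$ with $F(z_\varepsilon)\le\varepsilon/2$. Then PLS$(\gamma,\varepsilon/(2z_\varepsilon))$ makes at most $18K\lceil4\ln(2z_\varepsilon/\varepsilon)\rceil$ calls, and its output satisfies $R(z_\varepsilon\hat H)\le\varepsilon$.*

**Proof.** Initially $WU=1$. By Lemma 4, the total gain accumulated before any executed step is less than $2L$. This bounds the number of reuses.

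We now count the calls. Index their quantities by $j$, with $\mu_j$ and $U_j$ taken just before the update. Let $\sigma_j<2L$ be the total gain of the calls that precede call $j$. For $k\ge0$, let *epoch* $k$ consist of the calls with $k/2\le\sigma_j<(k+1)/2$. There are at most $\lceil4L\rceil$ epochs. Each is finite, because $\delta_j\le4$.

Fix an epoch. A call with $\delta_j\le K\gamma^2$ has gain at least $1/(32K)$, so the epoch contains at most $16K+1$ such calls.

Call the remaining ones *far*. Since $K\ge\sqrt{2A}/\gamma$, we have $K\gamma^2>\gamma/2$. A far call $j$ therefore satisfies

$$\langle\mu_j,(h_j-h_{j'})^2\rangle>K\gamma^2U_j\quad\text{for every earlier call }j'.\tag{8}$$

Let $t$ be the last call of the epoch. We have $\mu_t\ge\mu_j$ componentwise, while Lemma 4 gives $U_t\le e^{\sigma_t-\sigma_j}U_j\le2U_j$. So, under the single distribution $\nu=\mu_t/(mU_t)$, (8) shows that the features of the far calls have pairwise squared distances above

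$$\frac{K\gamma^2}2=AK^{-1/d}\le A .$$

As $\mathcal H$ is $(A,d)$-simple, there are at most $K$ far calls. The epoch thus has at most $17K+1\le18K$ calls, which proves the bound on calls.

When the algorithm stops, the Cauchy–Schwarz inequality gives

$$\langle e^{-y\hat H},1\rangle=\langle\sqrt w,\sqrt\mu\rangle\le\sqrt{WU}\le\varepsilon,$$

and (7) follows. The total gain is at most $2L+1/16$, so Lemma 4 bounds the norm of $\hat H$ by $4(2L+1/16)/\gamma$. This proves item 1.

For item 2, recall that $F$ is nonincreasing and 1-Lipschitz. For all real $x$,

$$F(z_\varepsilon x)\le F(z_\varepsilon)+z_\varepsilon\max\{0,1-x\}\le\frac\varepsilon2+z_\varepsilon e^{-x}.$$

Take $x=y_i\hat H(o_i)$, average over $i$, and apply item 1 with accuracy $\varepsilon/(2z_\varepsilon)$. ∎

The Gini, entropy and Matsushita generators all satisfy $G(q)\le2\sqrt q$, so $F(z)\le1/z$ for $z>0$. For them one can take $z_\varepsilon=2/\varepsilon$, and the number of calls is logarithmic in $1/\varepsilon$.

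PLS does not need to know $A$ or $d$. By Lemma 2, for $\varepsilon\le1/2$ it reaches empirical risk $\varepsilon$ with

$$O\!\left(\gamma^{-2d/(d+1)}\log\frac1\varepsilon\right)$$

calls on any class of VC dimension at most $d$, with an absolute constant. For stumps on $n$ real variables, the bound is $O(\sqrt n\,\gamma^{-1}\log(1/\varepsilon))$. The saving concerns the calls to the weak learner and the size of the LS. The bound on the number of elementary updates remains of order $\gamma^{-2}\log(1/\varepsilon)$.

## 5 LOWER BOUNDS

### 5.1 Any Linear Separator

We use the following theorem of Batson, Spielman and Srivastava [19]. If finitely many vectors $v_t\in\mathbb R^k$ satisfy $\sum_tv_tv_t^\top=I$, then there are $s_t\ge0$, at most $4k$ of them nonzero, such that $I\preceq\sum_ts_tv_tv_t^\top\preceq9I$.

**Lemma 5.** *For all integers $d\ge1$ and $n\ge128$, there are a sample of $n$ examples and a set of binary features of VC dimension at most $d$ such that:*

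1. *the label vector $y$ is equal to an LS of norm at most $6n^{(d+1)/(2d)}$;*
2. *every LS of size at most $n/128$ has empirical risk above $1/4$.*

**Proof.** By Bertrand's postulate, there is a prime $r$ with $n^{1/d}\le r\le2n^{1/d}$. Take as observations any $n$ distinct points of $\mathbb F_r^d$. For $t=(u,b)\in\mathbb F_r^d\times\mathbb F_r$, define $\xi_t\in\mathbb R^n$ by

$$\xi_t(o)=1_{u\cdot o=b}-\frac1r .$$

For uniform $t$, the events $u\cdot o=b$ have probability $1/r$ and are pairwise independent. Hence $\mathbb E\,\xi_t=0$ and $\mathbb E\,\xi_t\xi_t^\top=\kappa I$, where $\kappa=(r-1)/r^2\ge1/(2r)$.

The vectors $(\xi_t/\sqrt\kappa,1)\in\mathbb R^{n+1}$ thus have identity second moment. The theorem quoted above provides $\pi_t\ge0$, at most $4(n+1)$ of them nonzero, with

$$Q=\sum_t\pi_t\xi_t\xi_t^\top\succeq\kappa I,\qquad\sum_t\pi_t\le9 .$$

Let $\mathcal H$ consist of the constant $-1$ and of the features $h_t=2\cdot1_{u\cdot o=b}-1$ with $\pi_t>0$ and $u\ne0$. Then $|\mathcal H|\le5n$. A shattered set of at least two points lies in an affine hyperplane, and each of its points lies outside a hyperplane containing the others. It is therefore affinely independent and has at most $d$ points. So $\mathcal H$ has VC dimension at most $d$.

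Any $y\in\{-1,+1\}^n$ equals $\sum_t\beta_t\xi_t$, with $\beta_t=\pi_t\,\xi_t^\top Q^{-1}y$. By the Cauchy–Schwarz inequality,

$$\sum_t|\beta_t|\le3\sqrt{y^\top Q^{-1}y}\le3\sqrt{2rn}\le6n^{(d+1)/(2d)}.$$

Each $\xi_t$ in this sum is an LS of norm at most one: it equals $h_t/2+(1/2-1/r)$ if $u\ne0$, and is a constant in $[-1,1]$ otherwise. So item 1 holds for every $y$.

It remains to choose $y$. Let $k=\lfloor n/128\rfloor$. There are at most $(5en/k)^k$ sets of at most $k$ features. The predictions made by the span of one such set form a class of VC dimension at most $k$, so by Sauer's lemma there are at most $(en/k)^k$ of them. The total number of prediction vectors is at most

$$\left(\frac{5e^2n^2}{k^2}\right)^k\le\left(5e^2\cdot128^2\right)^{n/128}<e^{n/8},$$

where we used that the left-hand side increases with $k$ on $(0,n]$. By Hoeffding's inequality, a uniform $y$ lies within Hamming distance $n/4$ of a given vector with probability at most $e^{-n/8}$. Some $y$ therefore satisfies item 2. ∎

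**Theorem 4.** *Let $d\ge1$ be an integer.*

1. *For every $\gamma\le1/768$, there are a sample and a set of binary features of VC dimension at most $d$ with the following properties. Every nonzero weight vector admits a feature of edge at least $\gamma$, and every LS with $\mathrm{err}(H)\le1/4$ has size at least $\gamma^{-2d/(d+1)}/4608$.*
2. *Let $\phi$ be permissible with curvature $a>0$. There is $c_\phi>0$, depending only on $\phi$, such that the following holds for every $B>0$ and all large enough $J$. There are a sample, a set of binary features of VC dimension at most $d$, and an LS $H^*$ of norm at most $B$, such that every LS of size at most $J$ satisfies*
$$R(H)\ge R(H^*)+c_\phi B^2J^{-1-1/d}.$$

**Proof.** For item 1, apply Lemma 5 with $n=\lfloor(6\gamma)^{-2d/(d+1)}\rfloor\ge128$. Then $y=\sum_t\alpha_th_t$ with $\sum_t|\alpha_t|\le1/\gamma$. For any $w\ge0$,

$$\langle w,1\rangle=\sum_t\alpha_t\langle w,yh_t\rangle\le\frac1\gamma\max_t|\langle w,yh_t\rangle|,$$

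which gives the edge. An LS of empirical risk at most $1/4$ has size at least $(n+1)/128$, and $n+1\ge\gamma^{-2d/(d+1)}/36$.

For item 2, apply Lemma 5 with $n=128J$. Put $B_0=6n^{(d+1)/(2d)}$ and $\lambda=2\phi''(1/2)$. Choose a rational $x$ between $B/(2\lambda B_0)$ and $B/(\lambda B_0)$, and let $p=1/2+x$. For large $J$, we have $p<1$ and $0<\phi'(p)\le\lambda x\le B/B_0$.

Replace each example by the same number of copies, of which a proportion $p$ keep the label and the rest receive the opposite one. Let $y$ still denote the original labels. At an observation where $yH=z$, the mean loss is

$$pF(z)+(1-p)F(-z)=F(z)+(1-p)z .$$

Taking $q=1-p$ in (2) shows that this is at least $G(p)$, with equality at $z=\phi'(p)$. So $H^*=\phi'(p)y$ has norm at most $B$ and $R(H^*)=G(p)$. Taking $q=1/2$ shows that the mean loss is at least $1-xz$, which is at least $1$ when $z\le0$.

An LS of size at most $J$ has $z\le0$ on more than a quarter of the observations. Hence

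$$R(H)-R(H^*)\ge\frac{1-G(p)}4\ge\frac{ax^2}8\ge\frac{aB^2}{32\lambda^2B_0^2}.$$

Finally, $B_0^2\le36\cdot128^2J^{1+1/d}$. ∎

Since $\mathrm{err}(H)\le R(H)$, Theorems 3 and 4 settle the dependence on the edge. For every permissible $\phi$ and every fixed $\varepsilon\in(0,1/4]$, the worst-case number of weak learner calls needed to build an LS with $R(H)\le\varepsilon$, over binary classes of VC dimension at most $d$, is

$$\Theta\!\left(\gamma^{-2d/(d+1)}\right)\quad\text{as }\gamma\to0,$$

with constants that do not depend on $d$.

### 5.2 Classical ULS

Both algorithms of Section 4 modify the coefficients of old features. If each round only fits the feature just received, the quadratic dependence can persist for every permissible surrogate.

**Theorem 5.** *Let $\phi$ be permissible, $\gamma\le1/16$ and $J=\lfloor1/(32\gamma^2)\rfloor$. There are a sample on the real line, separable by a threshold, and a sequence of $J$ threshold features with the following properties. When classical ULS is run on this sequence, every feature has edge at least $\gamma$ when it is used, and the final LS satisfies $R(H)\ge1/2$.*

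**Proof.** Take the observations $\pm1,\ldots,\pm M$, labeled by their signs. Put $k_0=M$ and $k_j=\lfloor(1-\gamma)k_{j-1}\rfloor$. For $M$ large enough, $k_j\ge1$ and $k_{j-1}-k_j\le2\gamma k_j$ for $1\le j\le J$.

Let $h_j(o)=+1$ if and only if $o\ge-k_j$. This feature errs exactly on $\{-k_j,\ldots,-1\}$, which is a proportion $\ell_j=k_j/(2M)$ of the sample. Round $j$ uses $h_j$. Its coefficient $\alpha_j$ is finite, because $h_j$ is right on some examples and wrong on others. Put $t_j=\alpha_1+\cdots+\alpha_j$ and $t_0=0$.

At the start of round $j$, the feature $h_{j-1}$ has zero edge. This follows from the line search if $j>1$, and from the balance of the classes if $j=1$. The examples on which $h_{j-1}$ errs were misclassified by every earlier feature, so they share the weight $v_j=\omega(-t_{j-1})$. By induction $t_{j-1}\ge0$, so $v_j\in[1/2,1]$. The current weights $w$ therefore satisfy

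$$\langle w,1\rangle=2\ell_{j-1}v_j,\qquad\langle w,yh_j\rangle=2(\ell_{j-1}-\ell_j)v_j .$$

Thus $h_j$ has edge at least $\gamma$ and $\alpha_j>0$, which continues the induction.

By convexity, round $j$ decreases $R$ by at most $\alpha_j\langle w,yh_j\rangle\le4\gamma\alpha_j\ell_j$. Also, $R$ never exceeds $1$ and $F(-t)\ge t$, so $\ell_jt_j\le1$. Summation by parts gives

$$\sum_{j=1}^J\alpha_j\ell_j=t_J\ell_J+\sum_{j=1}^{J-1}t_j(\ell_j-\ell_{j+1})\le1+2\gamma J .$$

The total decrease is at most $4\gamma+8\gamma^2J\le1/2$. ∎

These thresholds have VC dimension one. With any weak learner of edge $\gamma$ over them, PLS brings the surrogate below $1/2$ in $O(1/\gamma)$ calls. So does totally corrective ULS when $\phi$ has positive curvature.

## 6 CONCLUSION

On binary features of VC dimension at most $d$, minimizing a permissible surrogate to a fixed accuracy $\varepsilon\le1/4$ under weak learning takes $\Theta(\gamma^{-2d/(d+1)})$ features in the worst case. The totally corrective algorithm of [1] attains this order for generators of positive curvature, and paired updates attain it for all permissible generators. The two modes of ULS, which share one bound in [1], can differ quadratically in their number of rounds.

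Our lower bound on $\gamma$ is proved at constant accuracy. We have not shown that the factor $\log(1/\varepsilon)$ in Theorem 3 must multiply $\gamma^{-2d/(d+1)}$, so the optimal joint dependence on $\gamma$ and $\varepsilon$ remains open. Theorem 5 uses a weak learner that only meets the required edge, and it does not determine the rate of classical ULS when the best feature is always chosen.
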